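# The Maximal Order of Holomorphic Multiple-Zero Finders That Converge Uniformly in the Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The fourth-order methods of Behl et al. compute a zero of known multiplicity $m$ from three evaluations. On functions $\Theta=g^m$, their convergence radius and error constant admit bounds independent of $m$. We determine how far the order can be raised without losing this uniformity. We consider methods without memory for complex zeros that evaluate $\Theta$ or $\Theta'$ near the current iterate and depend holomorphically on $g$. With $3k$ evaluations, the maximal uniform order is exactly $4,18,82,374,\dots$ for $k=1,2,3,4,\dots$. It is attained by rational schemes whose arithmetic cost does not depend on $m$. With any number $n$ of evaluations, the uniform order is less than $\lambda^{n/3}$, where $\lambda=(5+\sqrt{17})/2$. In this class, therefore, the efficiency index has supremum $\lambda^{1/3}\approx1.658$, and the Kung–Traub order $2^{n-1}$ is unattainable for every $n\ge4$.

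**Keywords:** multiple zeros; efficiency index; Jarratt-type methods; maximal order of convergence; large multiplicity

## 1. Introduction

We seek a zero $r$, of known multiplicity $m$, of a holomorphic function $\Theta$. Near $r$ we have $\Theta=g^m$, where $g$ has a simple zero. Schröder's modified Newton step $x-m\Theta(x)/\Theta'(x)$ [2] is the Newton step for $g$. Its convergence radius and error constant therefore do not depend on $m$.

Li et al. [3], Zhou et al. [4] and Behl et al. [1] reach order four with schemes of Jarratt's type [5]:

$$
y=x-\frac{2m}{m+2}\frac{\Theta(x)}{\Theta'(x)},\qquad
x_+=x-Q_m\!\left(\frac{\Theta'(y)}{\Theta'(x)}\right)\frac{\Theta(x)}{\Theta'(x)}.\tag{1}
$$

These iterations do depend on $m$, but we show in Section 4 that the particular methods of [1] still converge uniformly in $m$. This matters when several multiplicities are large, as in Example 6 of [1], where they are $20,15,10$ and $5$.

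Kung and Traub [6] constructed methods of order $2^{n-1}$ with $n$ evaluations for simple zeros. Colbrook [7] recently proved their conjecture that this order is maximal. For multiple zeros, eighth-order schemes with four evaluations have been built from roots such as $(\Theta(y)/\Theta(x))^{1/m}$; see [8,9]. Such radicals can cause a loss of order [10]. The order theorems in these works fix the multiplicity, and we know of no earlier order barrier for convergence that is uniform in $m$.

To state the problem, translate the current iterate to $x=0$ and consider

$$
\Theta=g^m,\qquad g(z)=(z-r)e^{w(z)},\qquad \|w\|:=\sup_{|z|<1}|w(z)|<1,\tag{2}
$$

where $r\in\mathbb C$ and $w$ is holomorphic.

**Definition 1.** A *method with $n$ evaluations* prescribes, for each $m$, which evaluations are of $\Theta$ and which are of $\Theta'$. It also prescribes rules that give the nodes $z_1,\dots,z_n$ and the new iterate $z_{n+1}$, each from the values obtained before it. The method has *uniform order* $p\ge1$ if there are $C,\rho>0$, independent of $m$ and $w$, such that

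$$
|z_i-r|\le C|r|\quad(i\le n),\qquad |z_{n+1}-r|\le C|r|^p\qquad\text{for }0<|r|<\rho.\tag{3}
$$

It is *holomorphic* if, on this same domain and for polynomials $w$ of each bounded degree, all the $z_i$ are holomorphic functions of $r$ and the coefficients of $w$.

Rational formulas of any degree and holomorphic weight functions give holomorphic methods wherever they are defined. Their dependence on $m$ is unrestricted.

Put

$$
P_0=1,\quad P_1=4,\quad P_{k+1}=5P_k-2P_{k-1},\qquad \lambda=\frac{5+\sqrt{17}}2 .\tag{4}
$$

Section 2 constructs holomorphic methods of uniform order $P_k$ with $3k$ evaluations. Section 3 proves that no holomorphic method does better. The source of the barrier is that $\Theta$ determines the argument of $g$ at a new point only modulo $2\pi/m$.

The construction uses inverse interpolation, as in [6], and Brent's idea [11] of placing a derivative node with the help of earlier data. The barrier uses perturbations that preserve the data, as in Woźniakowski [12] and Colbrook [7]. It also uses Stieltjes' equations for the zeros of Laguerre polynomials [13].

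## 2. Development of the Higher-Order Methods

Let $U=m\Theta/\Theta'=g/g'$. Since $U(r)=0$ and $U'(r)=1$, the local inverse of $U$ has the form

$$
z=r+u+u^2\psi(u).\tag{5}
$$

For small $\rho$, the function $\psi$ is holomorphic and bounded on a disc $|u|<R$. Both $R$ and the bound are absolute constants. For a point $x$ with small $u=U(x)\ne0$, we shift the node in (1) by a parameter $\tau$ and rescale $\psi$:

$$
y=x-\frac{2u}{m+2+\tau},\qquad \chi(t)=u\,\psi(ut)\quad(|t|<2).
$$

**Lemma 1.** *We have $\Theta'(y)/\Theta'(x)=v_m(\tau,\chi)$, where $v_m$ is holomorphic on a ball $|\tau|,\ \sup|\chi|<\eta_0$ that does not depend on $m$. Uniformly on this ball and in $m$,*

$$
m^2v_m(\tau,\chi)=e^{-2}\bigl(m^2+2m(2+\tau)\bigr)+O(1).\tag{6}
$$

*The derivative of $m^2\log v_m$ at $\chi=0$ in the direction $t^\nu$ is*

$$
C_\nu(\tau)=m^2(\nu+2)\int_{t_0}^1t^\nu\Bigl(\frac{(m-1)t}{t_0}-m\Bigr)dt,\qquad t_0=\frac{m+\tau}{m+2+\tau}.\tag{7}
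$$

**Proof.** Put $Z(t)=t+t^2\chi(t)$ and $t_y=U(y)/u$. From (5) and $\Theta'=m\Theta/U$, we obtain

$$
Z(1)-Z(t_y)=\frac2{m+2+\tau},\qquad
\log v_m=-\log t_y-m\int_{t_y}^1\frac{Z'(t)}t\,dt.\tag{8}
$$

Substitute $\varepsilon=1/m$ and $t=1-\varepsilon s$, and let $\theta=2/(1+(2+\tau)\varepsilon)$. Then (8) becomes

$$
\int_0^{s_y}Z'(1-\varepsilon s)\,ds=\theta,\qquad
\log v_m=-\theta+\varepsilon I,\qquad 
I=\int_0^{s_y}\frac{1-sZ'(1-\varepsilon s)}{1-\varepsilon s}\,ds.
$$

For $\tau=0$, $\chi=0$ and $0\le\varepsilon\le1$, we have $s_y=\theta$ and $\varepsilon s_y\le2/3$. By the implicit function theorem and compactness, $s_y$ and $I$ are holomorphic and bounded for $\varepsilon$ near $[0,1]$ and $(\tau,\chi)$ in a fixed ball. At $\varepsilon=0$ we have $s_y=2/Z'(1)$, so $I=0$. Hence $I=O(\varepsilon)$, which gives (6).

At $\chi=0$ we have $t_y=t_0$, and the derivative of $t_y$ in the direction $t^\nu$ is $1-t_0^{\nu+2}$. Differentiating (8) gives (7). ∎

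Evaluating (7), we find

$$
C_0(0)=-\frac{4m}{m+2},\qquad
C_{\nu+1}-C_\nu=m^3\!\int_{t_0}^1(t^\nu-t_0^\nu)(1-t)\,dt-\frac{2m^2\tau\,t_0^\nu}{(m+2+\tau)^2}.\tag{9}
$$

In particular, $C_1(0)=C_0(0)$, and

$$
C_{\nu+1}(0)-C_\nu(0)\ge\frac43\Bigl(\frac m{m+2}\Bigr)^{\nu+2}\quad(\nu\ge1),\tag{10}
$$

with equality for $\nu=1$.

Fix $k$. Let $V$ be the Taylor polynomial of $v_m$ at $(0,0)$ of total degree $4k+1$. Start from the current iterate $x_1$ and the polynomial $\varphi_0=0$. For $j=1,\dots,k$, perform the following stage.

1. Evaluate $\Theta(x_j)$ and $\Theta'(x_j)$. If $\Theta(x_j)=0$, take all later nodes and the output equal to $x_j$. Otherwise put $u_j=U(x_j)$.

2. Set $s_1=0$. For $i=1,\dots,j-1$, with $\nu=2(j-i)-1$ and every $C$ evaluated at $\tau_i$, compute
$$
\Gamma=\frac{C_{\nu+2}+s_iC_{\nu+3}}{1+s_i},\qquad
s_{i+1}=-\frac{u_{i+1}}{u_i}\,\frac{\Gamma-C_\nu}{\Gamma-C_{\nu+1}}.\tag{11}
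$$
The $s_i$ are recomputed at each stage, while the earlier $\tau_i$ remain fixed.

3. Evaluate $\Theta'(y_j)$, where
$$
\tau_j=\frac{2m\,s_j}{3(m+2)},\qquad y_j=x_j-\frac{2u_j}{m+2+\tau_j}.\tag{12}
$$

4. Consider the following $2j-1$ equations for a polynomial $\varphi$ of degree at most $2j-2$:
$$
\begin{aligned}
x_i-u_i-u_i^2\varphi(u_i)&=x_j-u_j-u_j^2\varphi(u_j)&&(i<j),\\
V\bigl(\tau_i,\,u_i\varphi(u_i\,\cdot)\bigr)&=\Theta'(y_i)/\Theta'(x_i)&&(i\le j).
\end{aligned}\tag{13}
$$
Apply two Newton steps to (13), starting at $\varphi_{j-1}$, and call the result $\varphi_j$.

5. Put $x_{j+1}=x_j-u_j-u_j^2\varphi_j(u_j)$.

The output is $x_{k+1}$. Apart from constants precomputed from $m$ and $k$, the scheme needs only a number of arithmetic operations bounded in terms of $k$.

**Theorem 1.** *This method uses $3k$ evaluations, is holomorphic, and has uniform order $P_k$.*

**Proof.** All implied constants depend only on $k$, and $\rho$ is taken sufficiently small. We prove by induction that

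$$
x_{j+1}-r=O\Bigl(u_j^4\prod_{i<j}u_i^2\Bigr).\tag{14}
$$

Put $u_0=1$. At stage $j$, the earlier cases of (14) give $|u_i|\le|u_{i-1}|^2$ for $1\le i\le j$. By (10), the denominators $1+s_i$ and $\Gamma-C_{\nu+1}$ stay away from zero. Thus

$$
s_i,\ \tau_i=O(u_i/u_{i-1})=O(|u_i|^{1/2}).
$$

*Weights.* Set $\omega_\nu=1$ for $\nu\ge2j-1$, and $\omega_\nu=u_{j-\lceil\nu/2\rceil}\,\omega_{\nu+1}$ for $0\le\nu\le2j-2$. Put

$$
\nu_i=2(j-i)-1,\qquad \mu_i=u_i^{2(j-i)+1}\prod_{l<i}u_l^2 .
$$

The quotient $\omega_\nu u_i^\nu/\mu_i$ equals $1$ at the nonnegative indices among $\nu_i,\nu_i+1,\nu_i+2$. It equals $u_i/u_{i-1}$ at $\nu_i+3$. It is $O(u_i)$ at every other index, and its tail is geometric with ratio $u_i$.

For a polynomial $\varphi$ of degree at most $2j-2$, write

$$
D=\psi-\varphi=\sum_\nu d_\nu\omega_\nu u^\nu,\qquad 
|d|=\max_{\nu\le2j-2}|d_\nu|,\qquad \|D\|_i=\sup_{|u|<2|u_i|}|D(u)|.
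$$

The remaining $d_\nu$ are Taylor coefficients of $\psi$ and are $O(R^{-\nu})$. Hence $\|D\|_i=O(|\mu_i|(1+|d|))$. We include in the induction the assertion that $|d|=O(1)$ for $\varphi=\varphi_j$.

*One Newton step.* Let $B_i(\varphi)$ be the residual of the second equation in (13), multiplied by $m^2/u_i$. For bounded $\varphi$ and $\varphi+E$, Lemma 1 and Cauchy's estimates give

$$
\begin{aligned}
&B_i(\psi)=O(u_i^{2k})=O(u_i\mu_i),\\
&B_i'(\varphi)E=v_m(\tau_i,0)\sum_\nu C_\nu(\tau_i)E_\nu u_i^\nu+O(|u_i|\,\|E\|_i),\\
&B_i(\varphi+E)-B_i(\varphi)-B_i'(\varphi)E=O(|u_i|\,\|E\|_i^2).
\end{aligned}
$$

Here $E=\sum E_\nu u^\nu$, and the second formula holds for every $E$ by linearity. The factor $v_m(\tau_i,0)$ is bounded away from zero. The first equations in (13) are linear, and $\psi$ satisfies them exactly.

Suppose that a Newton step changes a bounded error $E$ into the error $D$. With $\nu=\nu_i$, and omitting the term of index $-1$, we obtain

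$$
d_\nu+d_{\nu+1}+d_{\nu+2}+\frac{u_i}{u_{i-1}}d_{\nu+3}=O\bigl(|u_i|(1+|d|)\bigr)\qquad(i<j),\tag{15}
$$

$$
\begin{aligned}
&C_\nu d_\nu+C_{\nu+1}d_{\nu+1}+C_{\nu+2}d_{\nu+2}+C_{\nu+3}\frac{u_i}{u_{i-1}}d_{\nu+3}\\
&\qquad=O\Bigl(|u_i|(1+|d|)+\frac{|u_i|\,\|E\|_i^2}{|\mu_i|}\Bigr)\qquad(i\le j).
\end{aligned}\tag{16}
$$

Up to a perturbation that tends to zero with $\rho$, the matrix of this system in $d_0,\dots,d_{2j-2}$ is block triangular. Its diagonal blocks are $C_0(0)$ and

$$
\begin{pmatrix}1&1\\C_\nu(0)&C_{\nu+1}(0)\end{pmatrix},\qquad \nu=1,3,\dots,2j-3.
$$

By (9) and (10), its inverse is uniformly bounded. In particular, the Newton step is defined.

For the first step, we claim that $|u_i|\,\|E\|_i^2=O(\mu_i)$. If $i<j$, the induction gives $\|E\|_i=O(\mu_i/u_i^2)$, and $|\mu_i|\le|u_i|^3$. If $i=j\ge2$, we use

$$
\|E\|_j\le\|E\|_{j-1}=O\Bigl(u_{j-1}\prod_{l<j-1}u_l^2\Bigr).
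$$

If $j=1$, we use $E=\psi=O(1)$. The claim follows in each case, so the first step gives $|d|=O(1)$.

In the second step we therefore have $\|E\|_i=O(\mu_i)$. Consequently, for $\varphi_j$, we have $|d|=O(1)$ and the right sides of (15) and (16) are $O(u_i)$.

*The effect of the shift.* For $\varphi_j$, we claim that

$$
\frac{u_i}{u_{i-1}}d_{\nu_i+3}=s_id_{\nu_i+2}+O(u_i)\qquad(1\le i\le j).\tag{17}
$$

This is immediate for $i=1$. For $i<j$, insert (17) into (15) and (16) and eliminate $d_{\nu+2}$. This yields

$$
(\Gamma-C_\nu)d_\nu+(\Gamma-C_{\nu+1})d_{\nu+1}=O(u_i).
$$

After multiplication by $u_{i+1}/u_i$, this is (17) for $i+1$.

For $i=j$, we now have

$$
C_0d_0+(C_1+s_jC_2)d_1=O(u_j),\qquad D(u_j)/\mu_j=d_0+(1+s_j)d_1+O(u_j).
$$

Therefore

$$
-C_0D(u_j)/\mu_j=\bigl[C_1-C_0+s_j(C_2-C_0)\bigr]d_1+O(u_j).
$$

By (9), the bracket equals

$$
-\frac{2m^2\tau_j}{(m+2)^2}+\frac{4m^3s_j}{3(m+2)^3}+O(s_j^2).
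$$

The choice (12) cancels the first two terms, and $s_j^2=O(u_j)$. Thus $x_{j+1}-r=u_j^2D(u_j)=O(u_j^3\mu_j)$, which is (14).

The resulting orders satisfy $P_j=4P_{j-1}+2\sum_{l<j-1}P_l$, which is equivalent to (4). Finally, each stage is holomorphic where $x_j\neq r$, and its nodes and output differ from $r$ by $O(x_j-r)$. Riemann's extension theorem gives holomorphy across the set $x_j=r$. ∎

## 3. The Order Barrier

**Theorem 2.** *Suppose that a holomorphic method with $n\ge1$ evaluations has uniform order $p$, even if only along an infinite set of multiplicities. Then $p<\lambda^{n/3}$. If $n=3k$, then $p\le P_k$. Moreover, $p\le6$ for $n=4$ and $p\le10$ for $n=5$.*

Let $\Omega$ be the set of $(r,w)$ with $0<|r|<\rho$, $\deg w\le2n$ and $\|w\|<1$. Decrease $\rho$ so that $g'\ne0$ at all nodes. Write $z_{i,m}$ for the nodes and output at multiplicity $m$.

Pass to a subsequence on which the pattern of evaluations is fixed and, by Montel's theorem, $z_{i,m}\to z_i$ locally uniformly on $\Omega$. By (3), the limits extend holomorphically to $r=0$. The *level* of $z_i$ is the order of vanishing of $z_i-r$ along $r=0$. The level of $z_{n+1}$ is at least $p$, and it is this level that we bound.

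We may assume that none of $z_1,\dots,z_n$ is identically $r$. Otherwise, regard the first such node as the output of the preceding evaluations. The argument below shows that its level is finite, a contradiction.

Partition $\{1,\dots,n\}$ into *clusters*, placing $i$ and $j$ together when $z_i\equiv z_j$. A cluster $c$ has size $N_c$ and centre $z_c$.

**Lemma 2.** *At each point of a dense subset of $\Omega$, the centres are distinct and different from $r$, and the clusters of size three have pairs $(\gamma_c,\gamma_c')\ne(0,0)$ with the following property.*

*Let $j\le n+1$, and let $h$ be a polynomial of degree at most $2n+1$ with $h'(r)=0$. For every cluster containing an index less than $j$, suppose that:*

*(i) if $N_c=2$ or $N_c\ge4$, then $(z-z_c)^{2N_c-3}$ divides $h$;*

*(ii) if $N_c=3$, then $h(z_c)=0$ and $\gamma_c(z_c-r)h'(z_c)+\gamma_c'(z_c-r)^2h''(z_c)=0$.*

*Then the differential $dz_j$ vanishes on the tangent vector*

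$$
\delta r=h(r),\qquad \delta w(z)=\int_0^z\frac{h(s)-h(r)}{(s-r)^2}\,ds.\tag{18}
$$

Clusters of size one impose no condition.

**Proof.** Begin at any point where the centres are distinct and different from $r$. Such points form an open dense set.

*Step 1: avoiding special node spacings.* Let $\mathcal E$ be the finite set of nonzero differences between numbers taken from $0$ and the zeros of the Laguerre polynomials $L_1,\dots,L_n$. For a cluster whose first two indices are $i<j$, put

$$
\theta_{c,m}=m\,(z_{i,m}-z_{j,m})/U(z_{i,m}).
$$

We choose a subsequence and points $(r,w_m)$, converging to a point arbitrarily close to the given one, so that every $\theta_{c,m}$ converges in $\mathbb C\cup\{\infty\}$ to a point outside $\mathcal E$.

Treat the clusters in increasing order of $j$, passing to a subsequence each time. If $\theta_{c,m}\to\theta\in\mathcal E$, add to $w_m$ the polynomial $T_m$ of least degree that is divisible by $\prod_{l<j,\ l\ne i}(z-z_{l,m})^2$ and satisfies

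$$
T_m'(z_{i,m})=\epsilon,\qquad
T_m(z_{i,m})=\begin{cases}0&\text{if evaluation $i$ is of }\Theta,\\[2pt]
-m^{-1}\log\bigl(1+\epsilon U(z_{i,m})\bigr)&\text{if it is of }\Theta'.\end{cases}
$$

The nodes in the product belong to other clusters, so $T_m$ converges and is $O(\epsilon)$. The first $j-1$ values are unchanged, and hence so are the first $j$ nodes. The spacings already treated are also unchanged. The present limit becomes $\theta(1+\epsilon U(z_c))$, which is outside $\mathcal E$ for small $\epsilon\neq0$.

From now on, quantities of index $m$ are evaluated at $(r,w_m)$, and limits at the limit point $(r,w)$.

*Step 2: the limiting information.* Represent a tangent vector by

$$
H=\delta\log g=-\frac{\delta r}{z-r}+\delta w .
$$

At a fixed node $z_{i,m}$, the differentials of $\Theta$ and $\Theta'$ are nonzero multiples of

$$
H(z_{i,m})\qquad\text{and}\qquad (H+UH'/m)(z_{i,m}),\tag{19}
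$$

respectively. After repetitions are deleted, these functionals are independent by Hermite interpolation. Fixing the first $j-1$ values at their nodes therefore defines a manifold, and $z_{j,m}$ is constant on it. Hence $dz_{j,m}$ is a combination of the functionals (19) with $i<j$.

Along a subsequence, the span of the functionals of each cluster converges to a space $\Lambda_c$. Divided differences at nodes tending to $z_c$ converge to the functionals $H^{(\nu)}(z_c)/\nu!$. Taking every node twice, we see that $\Lambda_c$ consists of combinations of these with $\nu<2N_c$. These derivative functionals are jointly independent over all clusters. It follows that

$$
dz_j=\sum_c\ell_c,\qquad \ell_c\in\Lambda_c,\tag{20}
$$

where only clusters containing an index less than $j$ occur.

*Step 3: the value $H(z_c)$ does not occur in $\ell_c$.* Let $H_m$ be the Hermite polynomial of degree less than $2n$ that interpolates, at the doubled nodes, the function equal to $1$ near $z_c$ and to $0$ near the other centres. Then $H_m$ converges to a polynomial $H_c$.

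For an integer $a$, adding $2\pi\mathrm i\,aH_m/m$ to $w_m$ multiplies $\Theta$ by $e^{2\pi\mathrm i\,aH_m}$. This changes neither $\Theta$ nor $\Theta'$ at any node. Letting $2\pi a/m\to s$, we obtain

$$
z_j(r,w+\mathrm isH_c)=z_j(r,w)\qquad\text{for all small real }s.
$$

Since $z_j$ is holomorphic, $dz_j(H_c)=0$. By (20), the coefficient of $H(z_c)$ in $\ell_c$ is zero. In particular, $\ell_c=0$ when $N_c=1$.

*Step 4: for $N=N_c\ge2$, no derivative of order above $2N-3$ occurs in $\Lambda_c$.* If at least two evaluations are of $\Theta$, the functionals lie in the span of at most $2N-2$ Hermite conditions, and the claim follows. If none is, they are combinations of divided differences of $H+UH'/m$. Then the order is at most $N-1$.

It remains to consider one evaluation of $\Theta$, at $\xi$, and $b=N-1$ evaluations of $\Theta'$, at $y_1,\dots,y_b$. We suppress the index $m$. The order is at most $2b$. Suppose that it equals $2b$ for some $\ell\in\Lambda_c$. The nodes must then be distinct for large $m$, since otherwise $2b$ Hermite conditions would suffice.

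Choose combinations $\ell_m\to\ell$ of the functionals (19). Their coefficients in the basis of divided differences converge. Applying them to $z\mapsto1/(\zeta-z)$ gives

$$
\frac{\alpha_0}{\zeta-\xi}+\sum_{i=1}^b\alpha_i\Bigl(\frac1{\zeta-y_i}+\frac{U(y_i)/m}{(\zeta-y_i)^2}\Bigr)
=\frac{R_m(\zeta)}{(\zeta-\xi)\prod_i(\zeta-y_i)^2}.
$$

The polynomials $R_m$ converge, and their limit is nonzero at $z_c$ because $\ell$ has order $2b$. Comparing the two principal coefficients at $y_i$, we find

$$
\frac m{U(y_i)}=-\frac1{y_i-\xi}-\sum_{l\ne i}\frac2{y_i-y_l}+O(1).
$$

With $t_i=m(\xi-y_i)/U(z_c)$, this reads

$$
\frac1{t_i}+\sum_{l\ne i}\frac2{t_i-t_l}=1+\epsilon_i,\qquad\epsilon_i\to0 .
$$

For $W(t)=\prod_i(t-t_i)$, Lagrange interpolation now gives

$$
tW''+(1-t)W'+bW=\sum_i\epsilon_it_i\prod_{l\ne i}(t-t_l).
$$

In the Euclidean norm of the coefficients, the right side is $o(\|W\|)$, by Landau's inequality $\prod_i\max(1,|t_i|)\le\|W\|$. Every limit of $W/\|W\|$ therefore solves Laguerre's equation and is a nonzero multiple of $L_b$. Along a subsequence, the $t_i$ tend to the $b$ distinct positive zeros of $L_b$. Then $\theta_{c,m}$ tends to an element of $\mathcal E$, contrary to Step 1.

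*Conclusion.* The vector (18) has $H'=h/(z-r)^2$. By Steps 3 and 4, condition (i) implies $\ell_c(H)=0$.

If $N_c=3$, apply Step 4 also to the first two evaluations of the cluster. It shows that $\Lambda_c$ is contained in the span of $H(z_c)$, $H'(z_c)$ and one further functional of order at most three. Thus two conditions of the form (ii) imply $\ell_c(H)=0$. ∎

Let $\sigma_1<\dots<\sigma_K$ be the distinct levels of the clusters of size at least two. Let $N_l$ be the total size of such clusters at level $\sigma_l$, so that $\sum_lN_l\le n$. Let $\sigma_{K+1}$ be the level of $z_{n+1}$.

**Lemma 3.** *We have $\sigma_1\le1$ and*

$$
\sigma_{l+1}\le a_l\sigma_l+\sum_{i<l}b_i\sigma_i\qquad(1\le l\le K),\tag{21}
$$

*where*

$$
(a_l,b_l)=\begin{cases}(2,1),&N_l=2,\\ (4,2)\text{ or }(3,3),&N_l=3,\\ (2N_l-2,\ 2N_l-3),&N_l\ge4.\end{cases}
$$

**Proof.** Choose $w_0$ at which the leading coefficient in $r$ of every $z_c-r$ is nonzero. Let $(r,w)\to(0,w_0)$ through points supplied by Lemma 2. For a cluster of level $\sigma$, the quotient $(z_c-r)/r^\sigma$ has a nonzero limit. After normalization and passage to a subsequence, each pair $(\gamma_c,\gamma_c')$ also has a nonzero limit $(\gamma,\gamma')$.

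Fix $l\ge1$. We shall impose $M_i$ conditions at level $\sigma_i$, for $i\le l$, on a polynomial

$$
h(z)=1+\sum_{\nu=2}^{M+1}h_\nu(z-r)^\nu,\qquad M=\sum_{i\le l}M_i .
$$

Express the conditions at level $\sigma_i$ in the variable $t=(z-r)/r^{\sigma_i}$, using divided differences for Hermite conditions. The entries in the column of exponent $\nu$ are then $r^{\sigma_i\nu}$ times convergent quantities. Assign the exponents $2,\dots,M+1$ in consecutive blocks to the levels $\sigma_l,\sigma_{l-1},\dots,\sigma_1$. We choose the conditions so that every limiting diagonal block is nonsingular.

If $N_i\ne3$, require divisibility by $(z-z_c)^{2N_c-3}$ for each cluster of size at least two at that level. This implies (i) and (ii), and $M_i\le2N_i-3$. Hermite conditions at nonzero points are independent on any block of $M_i$ consecutive powers.

If $N_i=3$, there is one cluster. On $t^\nu,t^{\nu+1}$, the limiting conditions (ii) have determinant equal to a nonzero multiple of $\gamma+2\nu\gamma'$. Here $\nu=2$ when $i=l$, and $\nu\ge3$ when $i<l$.

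- If $\gamma+4\gamma'=0$, require a triple zero when $i=l$, and use (ii) when $i<l$. Assign the pair $(4,2)$.
- Otherwise, use (ii) when $i=l$, and require a triple zero when $i<l$. Assign the pair $(3,3)$.

The pairs do not depend on $l$. In all cases, $M_l+1\le a_l$ and $M_i\le b_i$ for $i<l$.

By the rearrangement inequality, the product of the diagonal blocks is the unique dominant term in the Laplace expansion of the determinant. In Cramer's rule, one column is replaced by the column of exponent $0$. The sorted exponents are then at least $0,2,3,\dots,M$, in place of $2,3,4,\dots,M+1$. Hence

$$
h_\nu=O(|r|^{-q}),\qquad q=\sigma_l+\sum_{i\le l}M_i\sigma_i .
$$

For $l=0$, take $h=1$ and $q=0$.

If $l<K$, let $j$ be the first index whose level is at least $\sigma_{l+1}$. If $l=K$, let $j=n+1$. Every cluster of size at least two that contains an earlier index has one of the levels $\sigma_1,\dots,\sigma_l$. By Lemma 2, $dz_j$ vanishes on a vector with $\delta r=1$ and $\delta w=O(|r|^{-q})$.

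If $z_j=r+r^\sigma G(r,w)$, with $G$ holomorphic and $\sigma\ge2$, this gives

$$
0=1+O(r^{\sigma-1})+O(|r|^{\sigma-q}).
$$

Thus $\sigma\le q$. We conclude that $\sigma_{l+1}\le\max(1,q)$, as required. ∎

**Proof of Theorem 2.** By Lemma 3, $p$ is at most the final value of $q$ obtained from $(q,S)=(1,0)$ by steps

$$
(q,S)\longmapsto(aq+S,\ bq+S).
$$

Each step has cost $N_l$, and the total cost is at most $n$.

From any intermediate state, the final value is $Aq+BS$ with $A\ge B\ge0$. Indeed, prefixing a step changes $(A,B)$ to $(aA+bB,A+B)$. A replacement that decreases neither $q$ nor $q+S$ therefore cannot decrease the final value.

Thus $(3,3)$ may be replaced by $(4,2)$. A step of cost $N\ge5$ may be replaced by one of cost $N-2$ followed by one of cost $2$. This replacement gives values of $q$ and $q+S$ at least

$$
(4N-10)q+3S\qquad\text{and}\qquad(6N-14)q+5S,
$$

compared with $(2N-2)q+S$ and $(4N-5)q+2S$. We are left with the steps $(2,1)$, $(4,2)$ and $(6,5)$, of costs $2$, $3$ and $4$. Listing their combinations gives the bounds $6$ and $10$ for $n=4$ and $n=5$.

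Put $s=S/q$. After these three steps, $s$ lies in $[\frac12,\frac23]$, $[\frac12,\frac35]$ and $[\frac56,\frac67]$, respectively. Let

$$
\beta=(\lambda-4)/2=0.28077\ldots,\qquad \Phi=q+\beta S .
$$

Then $1+\beta=\lambda\beta$, and a step multiplies $\Phi$ by $(a+\beta b+\lambda\beta s)/(1+\beta s)$.

- For cost $3$, this factor is exactly $\lambda$.
- For cost $4$, it is at most $6+5\beta<7.41<0.98\lambda^{4/3}$.
- For cost $2$, it increases with $s$. It is less than $2.73<\lambda^{2/3}$ for $s\le6/7$, and less than $2.65<0.98\lambda^{2/3}$ for $s\le2/3$.

Hence $\Phi\le\lambda^{n/3}$. Since $S>0$ after any step, and $q=1$ if there is no step, we obtain $p<\lambda^{n/3}$.

Now let $n=3k$. If all steps have cost $3$, then $q\le P_k$. Otherwise, either a step of cost $4$ occurs, or a step of cost $2$ occurs with $s\le2/3$. In both cases,

$$
q\le\frac{0.98\lambda^k}{1+\beta/2}<0.86\lambda^k .
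$$

Along $k$ steps of cost $3$, the ratio $s$ stays below the fixed point $2\beta$ of $s\mapsto(s+2)/(s+4)$. Therefore

$$
P_k\ge\frac{\lambda^k}{1+2\beta^2}>0.86\lambda^k .\tag{22}
$$

Thus $p\le P_k$ in every case. ∎

**Corollary 1.** *Among holomorphic methods, the maximal uniform order with $3k$ evaluations is $P_k$. The efficiency indices $p^{1/n}$, with $p$ the uniform order, have supremum $\lambda^{1/3}=1.6584\ldots$, and this supremum is not attained. For $n\ge4$, no holomorphic method has uniform order $2^{n-1}$.*

**Proof.** Combine Theorems 1 and 2 with (22), and note that $\lambda^{4/3}<8$ and $\lambda^{1/3}<2$. ∎

## 4. Particular Forms

**Case 1. The family of Behl et al.** With $y$ as in (1), put

$$
\delta=\frac{m(m+2)}4\left(1-\Bigl(\frac{m+2}m\Bigr)^{m-1}\frac{\Theta'(y)}{\Theta'(x)}\right).
$$

Substitution in Equations (18) and (22) of [1] gives

$$
x_+=x-U(x)\left(1+\delta+\frac{2\delta^2}{m(1-\kappa\delta)}\right),\qquad
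\kappa=\frac{2m\alpha_1+4(m+3)\tilde\alpha_2}{m^2\alpha_1+2(m^2+2m+2)\tilde\alpha_2}.
$$

Here $\alpha_1,\alpha_2$ are their free parameters and $\tilde\alpha_2=(m/(m+2))^m\alpha_2$. Their particular methods (19), (20), (21) and (23) have, respectively,

$$
\kappa=\frac{2(m+3)}{m^2+2m+2},\quad
\frac{2(m^3+6m^2+8m+8)}{m(m+2)(m^2+2m+4)},\quad
\frac4{m(m+2)},\quad\frac2m .
$$

Lemma 1 gives $\delta=O(x-r)$ uniformly in $m$. Whenever $\kappa$ is bounded in $m$, the function $x\mapsto x_+-r$ is therefore holomorphic and uniformly bounded on a fixed disc about $r$. It has a zero of order at least four, by Theorem 1 of [1]. The Schwarz lemma gives uniform order four.

By Corollary 1, three is thus the largest number of evaluations for which a holomorphic method can attain the Kung–Traub order uniformly.

**Case 2. Order eighteen from six evaluations.** For $k=2$, the first stage uses the node of (1). Equations (11) and (12) give

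$$
y_2=x_2-\frac{2u_2}{m+2+\tau_2},\qquad
\tau_2=-\frac{2m(m+1)}{(m+2)(2m+1)}\,\frac{u_2}{u_1}.
$$

The system (13) has three unknowns. Table 1 compares this method and its successors with repeated steps of (1).

**Table 1.** Uniform orders of holomorphic methods.

| Evaluations | 3 | 6 | 9 | 12 |
|---|---|---|---|---|
| Repeated fourth-order steps | 4 | 16 | 64 | 256 |
| Maximal uniform order | 4 | 18 | 82 | 374 |
| Its efficiency index | 1.587 | 1.619 | 1.632 | 1.638 |

**Case 3. A scheme that is not uniform.** Let $y=x-U(x)/2$ and

$$
x_+=x-U(x)\left(1+\frac2m\Bigl(2^m\frac{\Theta(y)}{\Theta(x)}-1\Bigr)\right).
$$

For each fixed $m$, this agrees with Chebyshev's step for $g$ up to $O((x-r)^3)$, so it has order three. If $g''(r)\ne0$, however, there are points $x$ arbitrarily close to $r$ with $|2g(y)/g(x)|>1$. At such points $x_+\to\infty$ as $m\to\infty$.

**Remark 1.** Suppose that a method satisfies (3) with constants depending on $m$. Suppose also that its nodes and output are holomorphic and remain in the unit disc for $0<|r|<\rho_m$ and $\|w\|<1$. If $\rho_m$ stayed bounded below along a subsequence, the Schwarz lemma would make the constants uniform there. Hence any order above the bounds of Theorem 2 forces $\rho_m\to0$.

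**Remark 2.** The barrier concerns complex zeros, which is the setting of Theorem 1 of [1]. For real data and odd $m$, the real $m$-th root recovers $g$, and the methods of [6] apply directly.

## 5. Concluding Remarks

Among holomorphic methods that use $\Theta$ and $\Theta'$ and converge uniformly in the multiplicity, the efficiency index $1.587$ of [1] can be raised to any value below $\lambda^{1/3}\approx1.658$, and no further. For $3k$ evaluations, an extremal method repeats the three evaluations of (1), with a slightly shifted derivative node and with reuse of the earlier stages.

When $3$ does not divide $n$, our results place the maximal uniform order between $P_{\lfloor n/3\rfloor}$ and $\lambda^{n/3}$, but do not determine it in general. They also do not cover higher derivatives, or non-holomorphic rules such as those using moduli or principal roots.
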